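# A Fourth-Root Barrier for Fair Score Transformation with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the finite-sample guarantees for FairScoreTransformer (FST; Wei, Natesan Ramamurthy, and Calmon, 2021) can be improved. With $n$ samples, $L$ fairness constraints and tolerance $\epsilon$, these guarantees bound the population constraint violation and the dual optimality gap by a multiple of $\epsilon^{-1}\sqrt{\log L/n}$. We prove that both bounds are tight when there are many overlapping groups, even if the true scores are known and every group contains a constant fraction of the population. As a consequence, tightening the tolerance can make FST less fair. We construct a distribution on which no tolerance, even one chosen in hindsight, brings its disparity below order $(\log L/n)^{1/4}$. Up to logarithmic factors, $\sqrt n/\epsilon$ groups are necessary and sufficient for the violation bound to be attained. The lower bound on the dual gap holds for every estimator. The fourth-root barrier, in contrast, comes from solving the empirical problem exactly: a one-pass average of FST-type scores achieves the square-root rate.

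**Keywords:** algorithmic fairness, post-processing, overlapping groups, generalization, lower bounds

## 1 Introduction

A common way to make a probabilistic classifier fair is to adjust its scores until fairness constraints hold on a sample. FairScoreTransformer (FST), due to Wei et al. (2021), finds the adjustment of least cross-entropy. It fits one Lagrange multiplier per constraint and then applies a closed-form transformation to new individuals.

Wei et al. show that the constraints continue to hold in the population, up to an excess of order
$$\frac1\epsilon\sqrt{\frac{\log L}{n}}, \tag{1}$$
and they bound the dual optimality gap at the same rate. The dependence on $L$ is only logarithmic, which is attractive when many intersecting groups must be protected. The factor $1/\epsilon$ is costly, however. It asks for $\epsilon^{-4}\log L$ samples to enforce constraints that can be checked with $\epsilon^{-2}\log L$. Since it enters through a worst-case bound on the multipliers, one might expect a finer analysis to remove it.

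We show that this is impossible. For mean score parity, we prove that:

1. FST can violate its constraints by order (1), within constant factors, once $L\ge(\sqrt n/\epsilon)^{1+a}$ for a fixed $a>0$ (Theorem 1). It cannot when $L$ is well below $\sqrt n/\epsilon$ (Proposition 2).
2. For $L\ge n$, the worst-case disparity of FST under its best tolerance has order $(\log L/n)^{1/4}$ (Theorem 3).
3. No estimator of the multipliers improves on (1) for the dual gap (Theorem 4).

Wei et al. state their theorems for a single observed attribute, whose groups partition the population. In that case the factor $1/\epsilon$ can be removed from the violation bound. Their derivation of (1), however, uses only the boundedness of the constraint functions, and their formulation also covers overlapping groups and unobserved attributes. Our lower bounds concern this wider setting.

Section 2 formulates the problem. Section 3 states the bounds and reduces the main proof to lemmas. Section 4 gives a procedure that avoids the barrier, and Section 5 concludes. Appendix A contains the remaining proofs.

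### 1.1 Related Work

Later guarantees for fair post-processing include those of Alghamdi et al. (2022), Xian and Zhao (2024), Chzhen et al. (2024) and Zhang et al. (2026). These works give upper bounds and do not determine whether (1) is attained. Kearns et al. (2018) motivate large families of overlapping groups. Cotter et al. (2019) improve the generalization of constraints by fitting the multipliers on separate data.

Minimax lower bounds for fair classification were proved by Zeng et al. (2024) and Hou and Zhang (2024), for excess classification risk with two groups. The latter work is closest to ours. It shows that, with an unobserved attribute, a multiplier can have order $1/\epsilon$ and amplify the excess risk, while the fairness violation keeps the usual $n^{-1/2}$ rate. We show that with many groups the violation itself is amplified.

Empirical minimization can generalize worse than online methods in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016), and the Lasso can be suboptimal for every value of its penalty (Foygel and Srebro, 2011; Pathak and Ma, 2024). Those results concern objective values or estimation error, whereas fairness corresponds to the population gradient of the dual objective. The mechanism in our example is a form of the optimizer's curse (Smith and Winkler, 2006). The rate in Theorem 1 has the same shape as that of convex aggregation (Tsybakov, 2003), and the planted alternatives in Theorem 4 follow the pattern of lower bounds in that literature.

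## 2 Problem Formulation

Let $X\in\mathcal X$ denote the features, $Y\in\{0,1\}$ the outcome, and $r(x)=\Pr(Y=1\mid X=x)$ the population score. The protected groups are sets $G_1,\dots,G_L\subset\mathcal X$, which may overlap, with probabilities $p_l$. An *instance* consists of the distribution and the groups. We write $\hat{\mathbb E}$ for the average over an i.i.d. sample $X_1,\dots,X_n$. When applied to a fitted score, $\mathbb E$ averages over a fresh $X$ only.

### 2.1 Utility and Fairness Measures

Let $H_b(r,q)=-r\log q-(1-r)\log(1-q)$. The loss of a score function $q$ is $H(q)=\mathbb E[H_b(r,q)]$. With $f_l=\mathbf 1_{G_l}/p_l-1$, its *disparity* is
$$\Delta(q)=\max_l\bigl|\mathbb E[q\mid G_l]-\mathbb E[q]\bigr|=\max_l\bigl|\mathbb E[f_lq]\bigr|.$$
Mean score parity with tolerance $\epsilon$ is the constraint $\Delta(q)\le\epsilon$. We denote the least loss under this constraint by $H^*(\epsilon)$.

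### 2.2 The FairScoreTransformer Procedure

Let $r^*(\mu;r)$ be the minimizer of $H_b(r,q)+\mu q$ over $q$, and let $-g(\mu;r)$ be the minimum value. Then $g$ is convex in $\mu$, with $\partial g/\partial\mu=-r^*$. For $r\in(0,1)$, the map $r^*(\cdot\,;r)$ is the inverse of
$$M(q;r)=\frac rq-\frac{1-r}{1-q}.$$
Since $\partial M/\partial q\le-1$, this map is decreasing and 1-Lipschitz.

The population dual objective is $J(\lambda)=\mathbb E[g(\lambda^Tf;r)]+\epsilon\|\lambda\|_1$. We treat two versions of FST together. They use either the true probabilities $p_l$ (coded $\kappa=0$) or the sample frequencies ($\kappa=1$), so that $f_l$ is replaced by
$$\hat f_l=\frac{f_l-\kappa\hat{\mathbb E}f_l}{1+\kappa\hat{\mathbb E}f_l}.$$
For $\epsilon>0$, FST computes
$$\hat\lambda\in\arg\min_\lambda\ \hat{\mathbb E}[g(\lambda^T\hat f;r)]+\epsilon\|\lambda\|_1,\qquad \hat\mu=\hat\lambda^T\hat f,\qquad \hat q=r^*(\hat\mu;r).$$
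A minimizer exists because a small constant score is strictly feasible. The optimality conditions are
$$|\hat{\mathbb E}[\hat f_l\hat q]|\le\epsilon\ \text{ for all } l,\qquad \hat{\mathbb E}[\hat f_l\hat q]=\epsilon\operatorname{sign}(\hat\lambda_l)\ \text{ if }\hat\lambda_l\ne0. \tag{2}$$
Multiplying by $\hat\lambda_l$, summing, and using $\hat\mu=M(\hat q;r)$ gives
$$\epsilon\|\hat\lambda\|_1=\hat{\mathbb E}[\hat\mu\hat q]=1-\hat{\mathbb E}\Bigl[\frac{1-r}{1-\hat q}\Bigr]\in[0,1]. \tag{3}$$
The population versions of (2) and (3) hold for minimizers of $J$.

## 3 Finite-Sample Limits of FairScoreTransformer

### 3.1 Assumptions

The following assumptions are in force throughout. The first rules out inaccurate scores and small groups as sources of error.

**Assumption 1.** The score $r$ is known and takes values in $(0,1)$. Every group has $p_l\ge1/4$, so that $f_l\in[-1,3]$.

**Assumption 2.** The sampling error $\sigma=\sqrt{\log(2L)/n}$ is at most a sufficiently small absolute constant.

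The letters $c,C$ denote positive absolute constants that may change between occurrences. Unless stated otherwise, claims about $\hat q$ apply to both values of $\kappa$ and to every minimizer $\hat\lambda$.

### 3.2 Results

Our main result bounds the violation from below.

**Theorem 1.** *Let $\epsilon_0\in(0,1]$ and suppose that*
$$\Psi:=\min\Bigl\{1,\ \frac Ln,\ \frac1{\epsilon_0}\sqrt{\frac{\log(e+\epsilon_0L/\sqrt n)}{n}}\Bigr\}\ \ge\ C\sigma .$$
*There is an instance with $L$ groups, each of probability $1/4$, and with $r\in[0.01,0.5]$, on which, with probability at least $0.95$,*
$$\Delta(\hat q)\ge\epsilon+c\Psi\qquad\text{for all }\epsilon\in(0,\epsilon_0].$$

To simplify $\Psi$, fix $a>0$ and suppose that $L\ge(\sqrt n/\epsilon_0)^{1+a}$. Then $y=\epsilon_0L/\sqrt n$ satisfies $y\ge L^{a/(1+a)}$ and $L/n=y/(\epsilon_0\sqrt n)$. Hence, for a constant $c_a>0$,
$$\Psi\ge c_a\min\{1,\sigma/\epsilon_0\}. \tag{4}$$
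In this regime the hypothesis of Theorem 1 holds whenever $\epsilon_0$ and $\sigma$ are small enough.

The next proposition supplies upper bounds. Parts (a) and (b) are the guarantees of Wei et al., carried over to our setting by their argument.

**Proposition 2.** *Let $\epsilon_0\in(0,1]$ and $\theta=\min\{1,\sigma/\epsilon_0\}$. On every instance, the following hold with probability at least $0.95$.*

*(a) For all $\epsilon\ge\epsilon_0$ and all $l$, $|\mathbb E[f_l\hat q]-\hat{\mathbb E}[\hat f_l\hat q]|\le C\sigma/\epsilon_0$. In particular, $\Delta(\hat q)\le\epsilon+C\theta$.*

*(b) For $\epsilon=\epsilon_0$ and $\kappa=0$, $J(\hat\lambda)-\min J\le C\sigma/\epsilon$.*

*(c) For $\epsilon=\epsilon_0$, $\Delta(\hat q)\le\epsilon+C\sigma+C\sqrt{\theta L\log n/n}$.*

Together these results determine what can be gained by tuning the tolerance.

**Theorem 3.** *Let $L\ge n$. There is an instance on which, with probability at least $0.9$,*
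$$\Delta(\hat q)\ge c\Bigl(\frac{\log L}{n}\Bigr)^{1/4}\qquad\text{for all }\epsilon>0 .$$
*Conversely, on every instance, the choice $\epsilon=\sqrt\sigma$ gives $\Delta(\hat q)\le C(\log L/n)^{1/4}$ with probability at least $0.95$.*

The last theorem applies to all methods, not only FST.

**Theorem 4.** *Let $L\ge n^3$ and $\sigma\le\epsilon\le c$. For every estimator $\tilde\lambda$, which may know $r$, the groups and their probabilities, there is an instance on which $J(\tilde\lambda)-\min J\ge c\sigma/\epsilon$ with probability at least $0.9$.*

We add three remarks.

1. *A stricter tolerance can increase disparity.* Take $L\ge n$ and $\epsilon_0=\sigma^{3/4}$ in Theorem 1. On this instance, tolerance $\sigma^{1/2}$ yields disparity $O(\sigma^{1/2})$, whereas tolerance $\sigma^{3/4}$ yields disparity of order $\sigma^{1/4}$. Both tolerances are far above the sampling error.

2. *The threshold in the number of groups is $\sqrt n/\epsilon$, up to logarithms.* Suppose $\sigma\le\epsilon\ll1/\sqrt{\log L}$. For $L\ge\sqrt n/\epsilon$, Theorem 1 attains (1) within a factor $O(\sqrt{\log L})$. For $L\ll\sqrt n/(\epsilon\log n)$, Proposition 2(c) shows that the violation is of smaller order than (1). If $L$ is bounded, as for a partition into large groups, part (c) gives $O(\sqrt{\log n/n})$ for any tolerance.

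3. *The example also arises from a single unobserved attribute.* Let $A=(l,\mathbf 1_{G_l}(X))$, where $l$ is uniform and independent of $X$. The constraint functions $p_{A|X}/p_A-1$ of Wei et al. are then $f_l$ and $-f_l/3$. Constraints of the second kind never bind, so the transformed score is unchanged.

### 3.3 Proof Outlines

We prove Theorems 1 and 3 here, deferring the lemmas to Appendix A. Proposition 2 and Theorem 4 are also proved there.

#### 3.3.1 Lower Bound on Infeasibility (Theorem 1)

**Proof.** *Parameters.* We fix a small absolute constant $\delta$, then a sufficiently small $c_0$ and a sufficiently large $C_0$. Set
$$R=\lceil\epsilon_0L/\sqrt n\rceil,\qquad \tau=\sqrt{\log(2R)/n}\le\sigma,\qquad t=\lceil1/\tau\rceil .$$
Let $K$ be the largest even integer not exceeding $c_1\Psi/\tau$, where $c_1=\min\{c_0/2,1/20\}$. Since $\log(2R)\ge\frac12\log(e+R)$, we have $\Psi\le\sqrt2\,\tau/\epsilon_0$. If the constant in the hypothesis is large enough, then
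$$K\tau\ge c_1\Psi/2,\qquad C_0\sigma\le K\tau\le c_0,\qquad K\epsilon_0\le\sqrt2c_1\le c_0,\qquad K\ge C_0. \tag{5}$$
We also have $2KtR\le5KR\sqrt n\le L$. For $R=1$ the last inequality follows from $\Psi\le L/n$. For $R\ge2$ it follows from $R\le2\epsilon_0L/\sqrt n$ and (5).

*Construction.* Partition the population into the following cells, where $\gamma=5/(8(K-1))$.

| cell | probability | score $r$ |
|---|---|---|
| $N$ | $1/4$ | $0.5$ |
| $D$ | $1/8-\gamma$ | $0.01$ |
| $S_k$, $k=1,\dots,K$ | $\gamma$ | $0.01$ for odd $k$, $0.02$ for even $k$ |

Each individual also carries fair signs $\xi_{k,j}$, for $k\le K$ and $j\le tR$, independent of each other and of the cell. *Family* $k$ consists of the $2tR$ groups
$$\bigl(N\cap\{\pm\xi_{k,j}=1\}\bigr)\cup D\cup S_k ,$$
each of probability $1/4$. We repeat groups if necessary to have exactly $L$. For group $l$, write $k(l)$ for its family and $\xi_l=\pm\xi_{k,j}$ for its sign variable. Then
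$$f_l=F_{k(l)}+2\xi_l\mathbf 1_N,$$
where $F_k$ equals $1$ on $N$, $3$ on $D\cup S_k$, and $-1$ elsewhere. Each group has a *mirror* group with $\xi_l$ negated, and $\mathbb E F_k=0$.

The idea is as follows. Equalizing the odd and even cells requires multipliers of total size about $K$. Within a family the groups are interchangeable in the population, so FST puts its weight on those that look worst in the sample. Each family thereby lowers the scores of the sampled members of $N$ by about $\tau$. New members of $N$ have fresh signs and do not receive these corrections.

*A typical sample.* Let $\hat{\mathbb E}_N$ and $\widehat{\operatorname{Var}}_N$ denote the mean and variance over the sample points in $N$.

**Lemma 5.** *With probability at least $0.95$:*

*(i) $\beta:=\max_l|\hat{\mathbb E}f_l|\le C\sigma$.*

*(ii) Each cell frequency is within a factor $1\pm\delta$ of its probability, and the absolute errors sum to at most $C\sqrt{K/n}$.*

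*(iii) For $I$ equal to the set of odd indices or the set of even indices, and every function $v$ with $\hat{\mathbb E}_Nv\ge0$,*
$$\frac2K\sum_{k\in I}\ \max_{l:\,k(l)=k}\hat{\mathbb E}_N[\xi_lv]\ \ge\ c\tau\,\hat{\mathbb E}_Nv-C\sqrt{\tau\,\widehat{\operatorname{Var}}_N(v)/K}.$$

The rest of the argument is deterministic on this event.

*Structure of the solution.* Fix $\epsilon\le\epsilon_0$ and a minimizer $\hat\lambda$. Write $q=\hat q$, and define
$$w_l=\frac{\hat\lambda_l}{1+\kappa\hat{\mathbb E}f_l},\qquad W_k=\sum_{l:\,k(l)=k}w_l,\qquad T=\sum_kW_k,$$
$$m=T-\kappa\sum_lw_l\hat{\mathbb E}f_l,\qquad \nu=2\sum_lw_l\xi_l .$$
By (3), $\|w\|_1\le2/\epsilon$. Substitution gives
$$\hat\mu=m+\nu\ \text{ on }N,\qquad \hat\mu=m+2T\ \text{ on }D,\qquad \hat\mu=m-2T+4W_k\ \text{ on }S_k. \tag{6}$$
Thus $q$ takes a constant value $q_D$ on $D$ and $q_k$ on $S_k$. Put $q_N=\hat{\mathbb E}_Nq$. The quantity of interest is the gap
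$$\Gamma=\mathbb E[q\mid N]-q_N .$$

Let $u=\kappa\hat{\mathbb E}q$, and define
$$a_k=\hat{\mathbb E}[F_k(q-u)],\qquad e_l=\hat{\mathbb E}[2\xi_l\mathbf 1_N(q-u)],\qquad h_k=\max_{l:\,k(l)=k}e_l\ge0 .$$
Then $\hat{\mathbb E}[\hat f_lq]=(a_{k(l)}+e_l)/(1+\kappa\hat{\mathbb E}f_l)$. Applying (2) to each group and its mirror yields
$$|a_k|+h_k\le\epsilon(1+\beta),\qquad \operatorname{sign}(w_l)(a_{k(l)}+e_l)\ge\epsilon(1-\beta)\ \text{ if }w_l\ne0. \tag{7}$$
Combining these two inequalities gives, for every $l$,
$$w_le_l\ge|w_l|\,(h_{k(l)}-2\epsilon\beta). \tag{8}$$

Averaging a group with its mirror shows that $\Delta(q)\ge\mathbb E[F_kq]=\mathbb E[F_k(q-u)]$. We compare this expectation with $a_k$ cell by cell. By Lemma 5(ii),
$$\Delta(q)\ge\max_ka_k+\Gamma/4-C\sqrt{K/n}. \tag{9}$$

*Bounding the two terms.* The first lemma below controls the scores of new individuals, and the second locates the empirical solution.

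**Lemma 6.** $\mathbb E[q\mid N]\ge r^*(\max\{m,0\};1/2)$.

**Lemma 7.** *If $\Gamma<0.1$, then $m>0$, $T>0$, $q_N\in[0.1,0.4]$ and $q_N-u\ge0.04$. Moreover, $|W_k|\ge1/400$ for all odd $k$ or for all even $k$.*

The next lemma is the central step, and shows that the selection effects of the families add up.

**Lemma 8.** *If $\Gamma<0.1$, then $\Gamma\ge cK\tau$ and $\max_ka_k\ge\epsilon-5\beta$, where $c$ does not depend on $c_0$ or $C_0$.*

By (5), both $\beta$ and $\sqrt{K/n}$ are at most $CK\tau/\sqrt{C_0}$. If $\Gamma<0.1$, then (9) and Lemma 8 give $\Delta(q)\ge\epsilon+cK\tau$. If $\Gamma\ge0.1$, then (7) and (9) give
$$\Delta(q)\ge0.025-2\epsilon-C\sqrt{K/n}\ge0.02\ge\epsilon+K\tau .$$
Since $K\tau\ge c_1\Psi/2$, the theorem follows. ∎

#### 3.3.2 The Fourth-Root Barrier (Theorem 3)

**Proof.** The upper bound is Proposition 2(a). For the lower bound, let $\epsilon_0=C_1\sqrt\sigma$, with $C_1\ge1$ so large that the error $C\sigma/\epsilon_0$ in Proposition 2(a) is at most $\epsilon_0/2$. Since $\epsilon_0\ge n^{-1/4}$, we have $L\ge(\sqrt n/\epsilon_0)^{4/3}$. By (4) and Assumption 2, Theorem 1 applies with $\Psi\ge c\sqrt\sigma$. On its instance, the conclusions of Theorem 1 and Proposition 2 hold together with probability at least $0.9$.

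If $\epsilon\le\epsilon_0$, then $\Delta(\hat q)\ge c\sqrt\sigma$ by Theorem 1. If $\epsilon>\epsilon_0$ and $\hat\lambda\ne0$, some constraint in (2) is tight, so $\Delta(\hat q)\ge\epsilon-\epsilon_0/2\ge\epsilon_0/2$. If $\hat\lambda=0$, then $\hat q=r$, and $\Delta(r)\ge\mathbb E[F_1r]\ge1/8-0.02$. ∎

## 4 A One-Pass Procedure

The barrier can be avoided while keeping the closed-form transformation. The procedure below combines the multiplicative update of Cesa-Bianchi et al. (2007) with a drift-plus-penalty argument (Neely, 2010); see also Agrawal and Devanur (2015) and Sinha and Vaze (2024). We include it as a benchmark and claim no novelty for the technique.

Assume the $p_l$ are known, a case covered by our lower bounds. Let $\varphi_1,\dots,\varphi_{2L}$ list the functions $\pm f_l$. Set $\alpha=\sqrt{\log(2Ln)/n}$, which is at most $1/8$ by Assumption 2. Starting from $\lambda_{1,j}=\alpha/(2L)$, compute for $i=1,\dots,n$
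$$q^{(i)}=r^*\Bigl(\sum_j\lambda_{i,j}\varphi_j;\,r\Bigr),\qquad v_{i,j}=\varphi_j(X_i)q^{(i)}(X_i)-\epsilon,\qquad \lambda_{i+1,j}=\lambda_{i,j}(1+\alpha v_{i,j}).$$
The output is the score $\bar q=\frac1n\sum_iq^{(i)}$.

**Proposition 9.** *For every $\epsilon\in[0,1]$, the expectation of $H(\bar q)$ over the sample is at most $H^*(\epsilon)+1/n$. With probability at least $0.95$, $\Delta(\bar q)\le\epsilon+C\alpha$.*

**Proof.** Since $|v_{i,j}|\le4$, the multipliers remain positive. The score $q^{(i)}$ minimizes the Lagrangian pointwise, so comparison with any feasible score gives
$$H(q^{(i)})+\sum_j\lambda_{i,j}\bigl(\mathbb E[\varphi_jq^{(i)}]-\epsilon\bigr)\le H^*(\epsilon).$$
The sum on the left is the conditional expectation of $(\|\lambda_{i+1}\|_1-\|\lambda_i\|_1)/\alpha$ given the past. Summing over $i$, and writing $\mathbf E$ for expectation over the sample,
$$\sum_i\mathbf E H(q^{(i)})+\mathbf E\|\lambda_{n+1}\|_1/\alpha\le nH^*(\epsilon)+1 .$$
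Convexity of $H$ proves the first claim.

Since $H\ge0$ and $H^*(\epsilon)\le\log2$, Markov's inequality shows that, with probability at least $0.99$, $\lambda_{n+1,j}/\lambda_{1,j}\le400Ln$ for all $j$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\frac1n\sum_iv_{i,j}\le16\alpha+\frac{\log(400Ln)}{\alpha n}\le C\alpha .$$
By the Azuma–Hoeffding inequality and a union bound, with probability at least $0.99$ each of these averages is within $C\sigma$ of $\mathbb E[\varphi_j\bar q]-\epsilon$. ∎

For $L\ge n$ we have $\alpha\le\sqrt2\sigma$. On the instance of Theorem 3, this procedure therefore reaches disparity $O(\sigma)$, while FST cannot go below order $\sqrt\sigma$.

## 5 Conclusion

With many overlapping groups, neither finite-sample rate of Wei et al. can be improved for FST. The rate for the dual gap is optimal among all estimators. The rate for fairness is a cost of exact empirical optimization, and one pass through the same data avoids it.

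Our results have limitations. They are worst-case statements with small constants, and do not predict the size of the effect on a given data set. They treat mean score parity and exact dual solutions. In the range $\sqrt n\ll L\ll\sqrt n/\epsilon$, a gap remains between the lower bound $L/n$ and Proposition 2(c).

Open questions include (1) closing this gap, (2) extending the construction to generalized equalized odds and other divergences, and (3) deciding whether early stopping of the solver used by Wei et al. avoids the barrier.

## Appendix A. Proofs

### A.1 Proofs for the Lower Bound on Infeasibility

#### A.1.1 Proof of Lemma 5

Part (i) fails with probability at most $0.01$, by Hoeffding's inequality and a union bound.

For (ii), every cell has probability at least $1/(2K)$. By Chebyshev's inequality, the relative bounds fail with probability at most $2K(K+2)/(n\delta^2)$. This is below $0.01$ because $K^2/n\le c_0^2/\log2$. The sum of absolute errors has expectation at most $\sqrt{(K+2)/n}$, so Markov's inequality gives the second claim with failure probability $0.01$.

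For (iii), condition on the cells of the sample points, with (ii) in force. Expectations below are over the sampled signs. The number $n_N$ of points in $N$ lies in $[n/5,n]$, and $\log(2R)=n\tau^2\le n_N$.

Split the signs of each family into $t$ blocks of size $R$. Among the $2R$ functions $\pm\xi_{k,j}$ of a block, call the one with the largest mean on the sample in $N$ the *winner*, breaking ties by index. Let $Z\ge0$ be this mean. We claim that
$$\mathbf EZ\ge c\sqrt{\log(2R)/n_N}\ge c\tau. \tag{10}$$
For $R<64$ this is Khintchine's inequality. Otherwise put $y=\sqrt{\log R/n_N}\le1$ and apply the Paley–Zygmund inequality to $\exp(yn_N\hat{\mathbb E}_N\xi_{k,j})$. Since $\cosh(2y)/\cosh^2y\le e^{y^2}$ and $\log\cosh y\ge y^2/3$, with probability at least $1/(4R)$ we have
$$yn_N\hat{\mathbb E}_N\xi_{k,j}\ge\tfrac13\log R-\log2\ge\tfrac16\log R .$$
By independence, $Z\ge y/6$ with probability at least $1-e^{-1/4}$. This proves (10).

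Let $\bar\xi$ be the average of the $s=Kt/2$ winners of the families in $I$. The winners' vectors of sample values are i.i.d., and each is exchangeable. Every entry therefore has mean $\mathbf EZ$ and variance at most one, which gives $\mathbf E\widehat{\operatorname{Var}}_N(\bar\xi)\le1/s$. Changing one sample point changes $Z$ by at most $2/n_N$, so $\operatorname{Var}Z\le1/n_N$ by the Efron–Stein inequality.

By the inequalities of Chebyshev and Markov, with probability at least $0.995-C/s\ge0.99$,
$$\hat{\mathbb E}_N\bar\xi\ge c\tau,\qquad \widehat{\operatorname{Var}}_N(\bar\xi)\le200/s\le400\tau/K .$$
The left side of (iii) is at least $\hat{\mathbb E}_N[\bar\xi v]$. Write this as a product of means plus a covariance, and apply Cauchy–Schwarz. A union bound over the two choices of $I$ completes the proof. ∎

#### A.1.2 Proof of Lemma 6

Let $\rho=r^*(\cdot\,;1/2)$. Then $\rho(-y)=1-\rho(y)$ and $|\rho'|=2/(\rho^{-2}+(1-\rho)^{-2})$. Hence $|\rho'(y)|$ is even and non-increasing in $|y|$. For $m,y\ge0$ it follows that
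$$\frac{d}{dy}\bigl[\rho(m+y)+\rho(m-y)\bigr]=|\rho'(m-y)|-|\rho'(m+y)|\ge0,$$
so $\rho(m+y)+\rho(m-y)\ge2\rho(m)$. For a fresh individual in $N$, the variable $\nu$ is a linear combination of independent fair signs and is therefore symmetric. This proves the lemma for $m\ge0$. For $m<0$, use $\rho(m+\nu)\ge\rho(\nu)$. ∎

#### A.1.3 Proof of Lemma 7

By (5) we may assume that $1/K$, $\beta$ and $K\epsilon$ are at most $\delta$. Constants in $O(\delta)$ are absolute.

By (7), $|a_k|\le2\epsilon=O(\delta\gamma)$. We also have
$$a_k-a_1=4\hat{\mathbb E}[\mathbf 1_{S_k}](q_k-u)-4\hat{\mathbb E}[\mathbf 1_{S_1}](q_1-u).$$
Lemma 5(ii) then gives $q_k=q_1+O(\delta)$ for all $k$. Next, $\hat{\mathbb E}[F_kq]=a_k+u\hat{\mathbb E}F_k=O(\delta)$. Expanding over the cells, we find that for all $k$,
$$5q_k=2q_N+3q_D+O(\delta),\qquad \hat{\mathbb E}q=\tfrac12(q_N+q_D)+O(\delta). \tag{11}$$

*Step 1: $q_N\le0.4$ and $m>0$.* By (3), $\hat{\mathbb E}[(1-r)/(1-q)]\le1$. Jensen's inequality on $N$ gives
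$$\frac1{8(1-q_N)}+\frac{0.98}8+\frac58\cdot\frac{0.98}{1-\min_kq_k}\le1+O(\delta).$$
If $q_N>0.4$, then $\min_kq_k\ge0.16-O(\delta)$ by (11). The left side is then at least $1.06-O(\delta)$, a contradiction. Thus $q_N\le0.4$. If $m\le0$, Lemma 6 would now give $\Gamma\ge0.1$.

*Step 2: $q_N\ge0.1$.* If $\kappa=1$, then $\hat{\mathbb E}\hat\mu=0$, so $\hat{\mathbb E}[r/q]=\hat{\mathbb E}[(1-r)/(1-q)]\le1$. Jensen's inequality on $N$ gives $q_N\ge(1-\delta)/8>0.1$.

If $\kappa=0$, then $T=m>0$, so $\hat\mu>0$ on $D$ and $q_D\le0.01$. Suppose that $q_N<0.1$. By (11), every $q_k$ is at most $0.05$, so $\hat\mu\ge-1/0.95$ on every $S_k$. Averaging (6) over $k$ gives $(1-4/K)m\le1/0.95$. Therefore $m\le4/3=M(1/4;1/2)$, and Lemma 6 yields $\Gamma\ge0.15$, a contradiction.

*Step 3: the remaining claims.* By (11), every $q_k$ exceeds $0.03$, so $\hat\mu<0$ on every $S_k$. Averaging (6) gives $m<(2-4/K)T$, and hence $T>0$. Consequently $q_D\le0.01$, and (11) gives $q_N-u\ge0.045-O(\delta)\ge0.04$.

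It also follows from (11) that all $q_k$ lie in $[0.03,0.2]$, where $M(\cdot\,;r)$ is Lipschitz with an absolute constant. For even $k$ and odd $k'$, (6) gives
$$4(W_k-W_{k'})=M(q_k;0.02)-M(q_{k'};0.01)=\frac{0.01}{q_1(1-q_1)}+O(\delta)\ge0.02 .$$
Thus, if some odd $k'$ has $|W_{k'}|<1/400$, every even $k$ has $W_k\ge1/400$. ∎

#### A.1.4 Proof of Lemma 8

Let $d=q_N-u\in[0.04,1]$ and $V=\widehat{\operatorname{Var}}_N(q)$. Write $M=M(\cdot\,;1/2)$ and $\hat p_N=\hat{\mathbb E}\mathbf 1_N$. The function
$$\phi(y)=M(y)(y-u)=1-\frac u{2y}-\frac{1-u}{2(1-y)}$$
satisfies $\phi''\le-1$ on $(0,1)$. Hence $\hat{\mathbb E}_N\phi(q)\le\phi(q_N)-V/2$. Since $M(q)=m+\nu$ on $N$, this reads
$$\bigl(M(q_N)-m\bigr)\,d\ \ge\ \hat{\mathbb E}_N[\nu(q-u)]+V/2. \tag{12}$$

Let $I$ be the set of odd or even indices supplied by Lemma 7. By (8) and $\|w\|_1\le2/\epsilon$,
$$\hat p_N\,\hat{\mathbb E}_N[\nu(q-u)]=\sum_lw_le_l\ge\frac1{400}\sum_{k\in I}h_k-4\beta .$$
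Apply Lemma 5(iii) with $v=q-u$, and recall that $h_k\ge0$. The right side of (12) is then at least
$$\frac K{400}\Bigl(c\tau d-C\sqrt{\tau V/K}\Bigr)_++\frac V2-C\sigma .$$
If $V$ is below a sufficiently small multiple of $K\tau$, the first term is at least $cK\tau$. Otherwise the second term is. Since $K\tau\ge C_0\sigma$, we conclude that $M(q_N)-m\ge cK\tau$.

In particular $0<m<M(q_N)$, so $r^*(m;1/2)\in[q_N,1/2]$. Since $|M'|\le52$ on $[0.1,0.5]$, Lemma 6 gives
$$\Gamma\ge r^*(m;1/2)-q_N\ge\frac{M(q_N)-m}{52}\ge cK\tau .$$

For the second claim, note that on $N$ the score $q$ is a decreasing function of $\nu$, so their sample covariance is non-positive. Also, $2\xi_l\mathbf 1_N$ is half the difference between $f_l$ and its mirror. Therefore
$$\sum_lw_le_l\le d\,\hat{\mathbb E}[\nu\mathbf 1_N]\le\beta\|w\|_1 .$$
By (8), each term satisfies $w_le_l\ge-\beta|w_l|$. Since $T>0$, the positive weights carry at least half of $\|w\|_1$, and so
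$$\sum_{l:\,w_l>0}w_le_l\le2\beta\|w\|_1\le4\beta\sum_{l:\,w_l>0}w_l .$$
Some $l$ thus has $w_l>0$ and $e_l\le4\beta$. By (7), $a_{k(l)}\ge\epsilon(1-\beta)-4\beta\ge\epsilon-5\beta$. ∎

### A.2 Proof of Proposition 2

Let $B=3/\epsilon_0$. Suppose that $\psi(\cdot,x)$ is 3-Lipschitz and $|\psi(0,x)|\le3$ for every $x$. As in Wei et al., symmetrization, the contraction inequality, Massart's lemma and the bounded differences inequality show that, with probability at least $1-1/(200L)$,
$$\sup_{\|w\|_1+|b|\le B}\bigl|(\hat{\mathbb E}-\mathbb E)\,\psi(w^Tf(X)+b,X)\bigr|\le CB\sigma. \tag{13}$$
With probability at least $0.99$, $\beta=\max_l|\hat{\mathbb E}f_l|\le C\sigma\le1/2$. Then $\|\hat f_l-f_l\|_\infty\le8\beta$. By (3), for every $\epsilon\ge\epsilon_0$ we have $\hat\mu=w^Tf+b$ with $\|w\|_1+|b|\le B$.

Part (a) follows from (13) with $\psi(y,x)=f_l(x)r^*(y;r(x))$ and a union bound over $l$. Part (b) follows with $\psi(y,x)=g(y;r(x))$, since the empirical and population minimizers both lie in the ball.

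For (c), let $\lambda^*$ minimize $J$, and put $\mu^*=\lambda^{*T}f$ and $q^*=r^*(\mu^*;r)$. With probability at least $0.99$, $|(\hat{\mathbb E}-\mathbb E)f_lq^*|\le C\sigma$ for all $l$. Since $r^*$ is decreasing and 1-Lipschitz,
$$\hat{\mathbb E}(\hat q-q^*)^2\le\hat{\mathbb E}[\mu^*(\hat q-q^*)]+\hat{\mathbb E}[\hat\mu(q^*-\hat q)]\le C\sigma\bigl(\|\lambda^*\|_1+\|\hat\lambda\|_1\bigr)\le C\sigma/\epsilon .$$
The second inequality uses (2) and its population version. Applying (13) to $\psi=(r^*(y;r)-q^*)^2$ gives $\mathbb E(\hat q-q^*)^2\le C\theta$.

We now use the following maximal inequality (Chernozhukov et al., 2014, Corollary 5.1). Let a class of functions bounded by $1$ have second moments at most $s^2\le1$ and uniform $L_2$ covering numbers at most $(A/\zeta)^v$ at every radius $\zeta\le1$, where $A\ge e$ and $v\ge1$. Then the expected supremum of $|\hat{\mathbb E}-\mathbb E|$ over the class is at most
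$$C\Bigl(s\sqrt{v\log(A/s)/n}+v\log(A/s)/n\Bigr).$$

For $y\in(0,1)$, the inequality $r^*(w^Tf+b;r)>y$ is equivalent to $w^Tf+b<M(y;r)$. These scores therefore have pseudo-dimension at most $L+1$, and the covering condition holds with $A=C$ and $v=CL$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The same is true of the functions $f_l\cdot(r^*(w^Tf+b;r)-q^*)/3$.

Apply the maximal inequality to those with second moment at most $C\theta$, and put $\ell=L\log n/n$. Bounded differences and a union bound give, with probability at least $0.99$,
$$\max_l|(\hat{\mathbb E}-\mathbb E)f_l(\hat q-q^*)|\le C\bigl(\sqrt{\theta\ell}+\ell+\sigma\bigr).$$
This proves (c) when $\ell\le\theta$. When $\ell>\theta$, part (c) follows from (a). The failure probabilities sum to less than $0.05$. ∎

### A.3 Proof of Theorem 4

*Construction.* Put $\tau=\sigma/4$ and $s=\lceil6/(\epsilon\tau)\rceil\le Cn$. Form a random set $\Pi$ by including each index $l$ independently with probability $\pi=2s/L\le1/2$. By Chebyshev's inequality, $|\Pi|\ge s$ with probability at least $1-2/s\ge0.95$.

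Given $\Pi$, let $X=(Z,\xi_1,\dots,\xi_L)$ consist of independent signs with $\mathbb EZ=0$ and $\mathbb E\xi_l=8\epsilon+\tau\mathbf 1(l\in\Pi)$. Let $r=1/2+Z/4$ and $G_l=\{Z\xi_l=1\}$. For every $\Pi$ we have $p_l=1/2$ and $f_l=Z\xi_l$. Hence
$$J(\lambda)=\mathbb E\,\psi(\lambda^T\xi)+\epsilon\|\lambda\|_1,\qquad \psi(y)=\tfrac12\bigl[g(y;3/4)+g(-y;1/4)\bigr].$$
Here $\psi'(y)=1/2-r^*(y;3/4)$ and $0\le\psi''\le1$.

*Near-optimal multipliers concentrate on $\Pi$.* Let $\Phi(a)=\min_y\{\psi(y)+a|y|\}$. For $a\in[0,1/8]$ the minimizer is $y_a=M(1/2+a;3/4)\in[1/2,1]$. With $a_1=\epsilon/(8\epsilon+\tau)$ and $a_2=\epsilon/(8\epsilon+\tau/2)$,
$$\Phi(a_2)-\Phi(a_1)\ge(a_2-a_1)\,y_{a_2}\ge\frac{\tau}{324\epsilon}.$$
Suppose $|\Pi|\ge s$. Take $\lambda$ constant on $\Pi$ and zero elsewhere, with $\mathbb E[\lambda^T\xi]=y_{a_1}$. The variance of $\lambda^T\xi$ is at most $1/(64\epsilon^2s)$, so
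$$\min J\le\Phi(a_1)+\frac1{128\epsilon^2s}\le\Phi(a_1)+\frac\tau{768\epsilon}.$$
Now let $\lambda$ be any vector with at most half of its $\ell_1$ norm on $\Pi$. Then $|\mathbb E[\lambda^T\xi]|\le(8\epsilon+\tau/2)\|\lambda\|_1$, and Jensen's inequality gives $J(\lambda)\ge\Phi(a_2)$. Such a vector has $J(\lambda)-\min J\ge\tau/(600\epsilon)$.

*No estimator concentrates on $\Pi$.* Let $\pi_l$ be the posterior probability that $l\in\Pi$. Let $\Lambda_l$ be the likelihood ratio of the $n$ observations of $\xi_l$, for $l\in\Pi$ against $l\notin\Pi$. Then $\pi_l\le2\pi\Lambda_l$, and averaging over $\Pi$ and the sample,
$$\mathbf E\pi_l^2=\pi\,\mathbf E[\pi_l\mid l\in\Pi]\le2\pi^2\Bigl(1+\frac{\tau^2}{1-64\epsilon^2}\Bigr)^n\le2\pi^2(2L)^{1/8}.$$
The expected fraction of $\|\tilde\lambda\|_1$ that lies on $\Pi$, taken to be zero if $\tilde\lambda=0$, is thus at most
$$\mathbf E\max_l\pi_l\le\bigl(2L\pi^2(2L)^{1/8}\bigr)^{1/2}\le CL^{-5/48},$$
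where we used $s\le CL^{1/3}$. Assumption 2 forces $n$, and hence $L$, to be large. By Markov's inequality, the fraction exceeds $1/2$ with probability at most $0.05$.

The dual gap is therefore at least $\sigma/(2400\epsilon)$ with probability at least $0.9$ over $\Pi$ and the sample. The same then holds for some fixed $\Pi$. ∎
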